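# Where Does the Bound on Selfish Driving Come From? A Short Proof for Polynomial Congestion Games with Personal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanardi et al. model urban driving as a congestion game in which every agent also pays a personal cost. They bound the Price of Anarchy (PoA) of pure equilibria under two assumptions: resource costs are polynomials of degree at most $d$ with non-negative coefficients, and personal costs are at least $\alpha^\star\ge 0$ times congestion costs at equilibria and social optima. We give a short, self-contained proof of the same bound under the same assumptions. The constants in the bound are the slope and intercept of a secant to a concave function, and a single chain of inequalities then handles all resource costs at once. The proof takes no derivatives and solves no optimization problem.

## I. Introduction

Vehicles that share a road may settle on many different equilibria, and some cost much more than others. Zanardi, Sessa, Käslin, Bolognani, Censi and Frazzoli [1] quantified this loss by treating pieces of road, at given times, as the resources of a congestion game. Their main result [1, Thm. 10] is a closed-form bound on the PoA. It depends on the degree $d$ of the resource costs and on the weight $\alpha^\star$ of personal objectives relative to proximity costs.

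The formula is intricate, and it is obtained as the value of a min–max problem. This note asks: *can the bound be seen directly?* It can, by drawing the line through the points $(q^{d+1},(q+1)^d)$ for two consecutive integers $q$. All such points lie on a concave curve, so none of them lies above the line. This fact drives the whole proof.

### A. Related Work

The PoA was introduced in [3]. For affine congestion games it was determined in [4], [5], by summing the equilibrium conditions and bounding the result one resource at a time. Roughgarden [6] developed this argument into the smoothness framework. Aland et al. [2] found the exact PoA for polynomial costs, and their technique was carried over to approximate equilibria in [7]. Linear programming offers another route to such bounds [8]–[10].

The closest work is [1], which contains the only proof of the theorem that we know of. It adapts [2] in four stages:

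1. It splits polynomials into monomials and compares different degrees.
2. It eliminates one of two integer variables by rounding.
3. It solves the remaining min–max problem through three claims.
4. It checks, by a separate derivative computation, that one of the resulting constants is at least $1$.

For the degree comparison, a unimodality statement and two of the claims, it refers the reader to [2].

Several of our ingredients come from these and other works. The summation argument is that of [4]–[6]. The inequality in Lemma 7, with its constants, is due to [2], and so is the idea of rounding $x/y$ (see [2, Lemma 5.7] and the appendix of [1]). The scaling property $f(\theta u)\ge\theta^d f(u)$ of polynomials is standard in non-atomic routing [11]. The concavity we use is closely related to the Hölder and Minkowski estimates for weighted players in [5], [12]. What we add is the secant argument, together with a way of combining rounding and scaling that removes the rest of the analysis.

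### B. Contribution

We prove [1, Thm. 10] in full, without using any result of [1] or [2].

- One application of concavity replaces the unimodality statement, the min–max analysis and the derivative computation.
- One chain of inequalities replaces the splitting into monomials, the degree comparison and the elimination of a variable.
- Personal costs enter only at the end, through the estimate that congestion makes up at most a fraction $1/(1+\alpha^\star)$ of the social cost at equilibria and optima.

Setting the weight of personal costs to zero gives an equally short proof of the upper bound of [2] for unweighted games.

## II. Preliminaries

### A. Urban Driving Games

We use the model of [1]. There is a finite set $\mathcal A$ of players, and player $i$ picks a trajectory $\gamma_i$ from a set $\Gamma_i$. A profile is an element $\gamma\in\Gamma=\prod_i\Gamma_i$, and $(\gamma_i',\gamma_{-i})$ is the profile in which only player $i$ has switched to $\gamma_i'$. Player $i$ pays $J_i(\gamma)\ge0$. We write $\mathbb N_0=\{0,1,2,\dots\}$ and set $u^0=1$ for all $u\ge 0$.

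### B. Game Equilibria and Efficiency

**Definition 1 (Nash Equilibrium).** The set $\Gamma_{\rm NE}$ of pure Nash equilibria consists of the profiles $\gamma$ with $J_i(\gamma)\le J_i(\gamma_i',\gamma_{-i})$ for all $i\in\mathcal A$ and $\gamma_i'\in\Gamma_i$.

**Definition 2 (Social Cost).** The social cost is $C(\gamma)=\sum_i J_i(\gamma)$. Its set of minimizers is $\Gamma^\star$.

**Definition 3 (Price of Anarchy).**

$$
\mathrm{PoA}=\frac{\sup_{\gamma\in\Gamma_{\rm NE}}C(\gamma)}{\min_{\gamma\in\Gamma}C(\gamma)} .
$$

As in [1], this definition presupposes that equilibria and optima exist and that the optimal cost is positive.

## III. Driving Games as Congestion Games

*Proximity cost.* Let $\mathcal R$ be a finite set of resources. In [1], a resource is a road cell at a given time and proximity level, but this geometry plays no role in the proof. A trajectory $\gamma_i$ occupies a set $\gamma_i^{\rm cg}\subseteq\mathcal R$, and the load $l_r(\gamma)$ is the number of players who occupy $r$.

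Let $\mathcal P_d$ be the set of polynomials of degree at most $d\in\mathbb N_0$ with non-negative coefficients. Each resource has a cost function $J_r\in\mathcal P_d$. As in any congestion game [13], player $i$ pays

$$
J_i^{\rm cg}(\gamma)=\sum_{r\in\gamma_i^{\rm cg}}J_r(l_r(\gamma)).
$$

The total congestion cost is therefore

$$
C^{\rm cg}(\gamma):=\sum_{i}J_i^{\rm cg}(\gamma)=\sum_{r}l_r(\gamma)\,J_r(l_r(\gamma)). \tag{1}
$$

*Personal cost.* Each player also pays an amount $J_i^{\rm per}(\gamma_i)\ge0$ that depends only on its own trajectory, so that

$$
J_i(\gamma)=J_i^{\rm cg}(\gamma)+J_i^{\rm per}(\gamma_i).
$$

## IV. Inefficiency Bounds

We first recall the classical bound for comparison. We do not use it, and it follows from Theorem 6 with $\alpha=0$.

**Fact 4** ([2])**.** In an unweighted congestion game with resource costs in $\mathcal P_d$,

$$
\mathrm{PoA}\le\frac{(k+1)^{2d+1}-k^{d+1}(k+2)^d}{(k+1)^{d+1}-k^{d+1}-(k+2)^d+(k+1)^d},
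$$

where $k$ is the integer part of the positive solution of $x^{d+1}=(x+1)^d$.

### A. The Refined Bound for Driving Games

**Definition 5.** A real number $\alpha\ge0$ is *admissible* if

$$
J_i^{\rm per}(\gamma_i)\ge\alpha\,J_i^{\rm cg}(\gamma)\qquad\text{for all } i\in\mathcal A,\ \gamma\in\Gamma_{\rm NE}\cup\Gamma^\star .
$$

The parameter $\alpha^\star$ of [1] is the largest admissible number.

By the binomial theorem, $((x+1)^d+\alpha)/x^{d+1}$ is a non-zero combination of negative powers of $x$ with non-negative coefficients. It therefore decreases strictly from $\infty$ to $0$ on $x>0$ and takes the value $1+\alpha$ at exactly one point $\Psi_{d,\alpha}$. Thus, for $x>0$,

$$
(1+\alpha)x^{d+1}>(x+1)^d+\alpha\iff x>\Psi_{d,\alpha}. \tag{2}
$$

**Theorem 6** ([1, Thm. 10])**.** Consider a game as in Sec. III, with resource costs in $\mathcal P_d$. Let $\alpha$ be admissible, for instance $\alpha=\alpha^\star$. Let $k=\lfloor\Psi_{d,\alpha}\rfloor$, where $\Psi_{d,\alpha}$ is the positive solution of $(1+\alpha)x^{d+1}=(x+1)^d+\alpha$. Then

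$$
\mathrm{PoA}\le\frac{(k+1)^{2d+1}-k^{d+1}(k+2)^d+\alpha\big((k+1)^{d+1}-k^{d+1}\big)}{(1+\alpha)\big((k+1)^{d+1}-k^{d+1}\big)-(k+2)^d+(k+1)^d}. \tag{3}
$$

### B. Proof of Theorem 6

Define $\lambda$ and $\mu$ by

$$
\lambda+\mu k^{d+1}=(k+1)^d,\qquad \lambda+\mu(k+1)^{d+1}=(k+2)^d. \tag{4}
$$

With $\Delta=(k+1)^{d+1}-k^{d+1}$, the solution is

$$
\lambda=\frac{(k+1)^{2d+1}-k^{d+1}(k+2)^d}{\Delta},\qquad \mu=\frac{(k+2)^d-(k+1)^d}{\Delta}\ge0 .
$$

The right-hand side of (3) is thus $(\lambda+\alpha)/(1+\alpha-\mu)$.

**Lemma 7.** We have $\lambda\ge1$, and for all $f\in\mathcal P_d$ and $x,y\in\mathbb N_0$,

$$
y f(x+1)\le\lambda\, y f(y)+\mu\, x f(x). \tag{5}
$$

*Proof.* The function

$$
\varphi(t)=\big(1+t^{1/(d+1)}\big)^d=\sum_{j=0}^d\binom dj\,t^{j/(d+1)}
$$

is concave on $[0,\infty)$, because every exponent lies in $[0,1)$. By (4), the line $\lambda+\mu t$ is its secant through $t=k^{d+1}$ and $t=(k+1)^{d+1}$. A concave function can exceed a secant only strictly between the two points of intersection, and no $q^{d+1}$ with $q\in\mathbb N_0$ lies there. Hence

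$$
(q+1)^d=\varphi(q^{d+1})\le\lambda+\mu q^{d+1}\qquad\text{for all } q\in\mathbb N_0. \tag{6}
$$

Taking $q=0$ gives $\lambda\ge1$.

Inequality (5) is trivial for $y=0$. For $y\ge1$, put $q=\lfloor x/y\rfloor$ and $m=(q+1)y$, so that $qy\le x$ and $x+1\le m$. On $[0,\infty)$ the polynomial $f$ is non-negative and non-decreasing. Comparing term by term, it also satisfies $f(\theta m)\ge\theta^d f(m)$ for $\theta\in[0,1]$. We apply this with $\theta=\frac1{q+1}$ and $\theta=\frac q{q+1}$, and then use (6):

$$
\begin{aligned}
\lambda\,yf(y)+\mu\,xf(x)
&\ge \lambda\,yf(y)+\mu\,qy\,f(qy)\\
&\ge \frac{\lambda+\mu q^{d+1}}{(q+1)^d}\;yf(m)\;\ge\; yf(m)\;\ge\; yf(x+1). \qquad\blacksquare
\end{aligned}
$$

*Proof of Theorem 6.* Take $\gamma\in\Gamma_{\rm NE}$ and $\gamma^\star\in\Gamma^\star$, with loads $x_r=l_r(\gamma)$ and $y_r=l_r(\gamma^\star)$. Summing Definition 5 over the players gives $C^{\rm cg}\le C/(1+\alpha)$ at both profiles.

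Suppose that player $i$ alone switches from $\gamma_i$ to $\gamma_i^\star$. It then finds load at most $x_r+1$ on each resource $r$ of $\gamma_i^\star$. Each $r$ is used in this way by exactly $y_r$ players. The equilibrium condition, followed by (5) and (1), gives

$$
\begin{aligned}
C(\gamma)\le\sum_i J_i(\gamma_i^\star,\gamma_{-i})
&\le\sum_r y_rJ_r(x_r+1)+\sum_i J_i^{\rm per}(\gamma_i^\star)\\
&\le\mu\,C^{\rm cg}(\gamma)+(\lambda-1)\,C^{\rm cg}(\gamma^\star)+C(\gamma^\star)\\
&\le\frac{\mu}{1+\alpha}\,C(\gamma)+\frac{\lambda+\alpha}{1+\alpha}\,C(\gamma^\star),
\end{aligned}
$$

where the last step uses $\mu\ge0$ and $\lambda\ge1$. Therefore

$$
(1+\alpha-\mu)\,C(\gamma)\le(\lambda+\alpha)\,C(\gamma^\star).
$$

Finally, since $k+1>\Psi_{d,\alpha}$, (2) and (4) give

$$
(1+\alpha)(k+1)^{d+1}>(k+2)^d+\alpha\ge\mu(k+1)^{d+1}.
$$

So $1+\alpha-\mu>0$, and dividing by it proves (3). $\blacksquare$

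## V. Examples and Discussion

Nothing in this section is needed for Theorem 6.

**Example 8.** For $d=1$, we have $k=1$ for every $\alpha$, so $(\lambda,\mu)=(5/3,1/3)$. Inequality (6) becomes $(q-1)(q-2)\ge0$, and

$$
\mathrm{PoA}\le\frac{5+3\alpha}{2+3\alpha}.
$$

For $d=2$, we have $k=2$ when $\alpha\le1/7$ and $k=1$ otherwise. The respective bounds are $\frac{115+19\alpha}{12+19\alpha}$ and $\frac{23+7\alpha}{2+7\alpha}$, and both equal $8$ at $\alpha=1/7$.

**Remark 9 (Choice of the secant).** The min–max analysis in [1] also shows that no other constants in (5) give a better bound. The secant makes this visible too.

Let $B=(\lambda+\alpha)/(1+\alpha-\mu)$, which is the zero of the increasing affine function $t\mapsto(1+\alpha)t-\alpha-\lambda-\mu t$. By (2) and (4), this function is non-positive at $k^{d+1}$ and positive at $(k+1)^{d+1}$. Hence $k^{d+1}\le B<(k+1)^{d+1}$.

Now suppose that $(\lambda',\mu')$ also satisfies (5), with $\mu'<1+\alpha$. Taking $f(u)=u^d$, $y=1$ and $x\in\{k,k+1\}$ shows that $\lambda'+\mu't\ge\lambda+\mu t$ at both ends of this interval, and therefore at $t=B$. This gives $(1+\alpha)B-\alpha\le\lambda'+\mu'B$, that is, $B\le(\lambda'+\alpha)/(1+\alpha-\mu')$.

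**Remark 10 (What the proof uses).** The bound (3) remains valid whenever each $J_r$ is non-negative and non-decreasing on $\mathbb N_0$ and $J_r(u)/u^d$ is non-increasing on the positive integers. These are the only properties of the resource costs used above, since the term $qy\,f(qy)$ vanishes when $q=0$. They hold, for example, for saturating costs $\min\{f(u),M\}$ with $f\in\mathcal P_d$ and $M\ge0$. Likewise, the inequality in Definition 5 is needed only after summing over the players.

## VI. Conclusions and Outlook

The PoA bound of [1] for polynomial congestion games with personal costs follows from a secant to a concave function, a rounding step and the sum of the equilibrium conditions. The proof uses no property of the road geometry, so it does not settle whether actual driving scenarios can attain the bound. That question, like the extension to feedback policies, was raised in [1] and is not addressed here.

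## References

[1] A. Zanardi, P. G. Sessa, N. Käslin, S. Bolognani, A. Censi, and E. Frazzoli, "How bad is selfish driving? Bounding the inefficiency of equilibria in urban driving games," arXiv:2210.13064, 2022.

[2] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann, "Exact price of anarchy for polynomial congestion games," *SIAM J. Comput.*, vol. 40, no. 5, 2011.

[3] E. Koutsoupias and C. Papadimitriou, "Worst-case equilibria," in *Proc. STACS*, 1999.

[4] G. Christodoulou and E. Koutsoupias, "The price of anarchy of finite congestion games," in *Proc. STOC*, 2005.

[5] B. Awerbuch, Y. Azar, and A. Epstein, "The price of routing unsplittable flow," in *Proc. STOC*, 2005.

[6] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, no. 5, 2015.

[7] G. Christodoulou, E. Koutsoupias, and P. G. Spirakis, "On the performance of approximate equilibria in congestion games," *Algorithmica*, vol. 61, 2011.

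[8] V. Bilò, "A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games," *Theory Comput. Syst.*, vol. 62, 2018.

[9] V. Bilò and C. Vinci, "The impact of selfish behavior in load balancing games," arXiv:2202.12173, 2022.

[10] R. Chandan, D. Paccagnan, and J. R. Marden, "When smoothness is not enough: Toward exact quantification and optimization of the price of anarchy," arXiv:1911.07823, 2019.

[11] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "Selfish routing in capacitated networks," *Math. Oper. Res.*, vol. 29, no. 4, 2004.

[12] I. Caragiannis, "Better bounds for online load balancing on unrelated machines," in *Proc. SODA*, 2008.

[13] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, 1973.
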